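# A Sharp Contrast Threshold for Sampling Two-Phase Network Designs under a Conductivity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling material configurations that meet a constraint on their effective conductivity, which is available through a solver. Existing guarantees for design by Langevin sampling assume a log-concave target. We study the physical potential itself, in the diffusive network model: each of $n$ links is made of one of two phases, whose conductivities have ratio $\Gamma$, and the prior is uniform. We show that the problem has a computational phase transition at an explicit contrast $\Gamma_*=4.3242\ldots$. Below $\Gamma_*$, Glauber dynamics for the Gibbs distribution has relaxation time $O(n)$ on every network and at every temperature. Designs satisfying one upper or one lower bound on the conductance can then be sampled almost uniformly, and counted approximately, in polynomial time, however rare they are. Above $\Gamma_*$, and for pores, both tasks are intractable for an upper bound on worst-case networks, unless NP = RP. With two conflicting conductance objectives, Gibbs sampling is intractable at every contrast $\Gamma>1$. The mixing proof replaces the solution field by a Gaussian field and uses it to construct a Bochner identity that is tight at the threshold.

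## 1 Introduction

A material designer often wants many configurations that meet a specification, so that they can be screened further. Anonymous (2019) formulate this task as sampling from a Gibbs distribution whose potential is built from the outputs of PDE solvers. Their first application penalizes the thermal conductivity $\kappa(x)$ of a configuration $x$ under a uniform prior. Their analysis assumes a convex potential, a property they do not establish for that application. It is therefore open whether distributions defined by a conductivity can be sampled efficiently at all.

The usual criteria for rapid mixing do not answer this. Conductivity is non-local and has interactions of all orders. It is also *concave* in the local conductances, so penalizing it produces a non-convex potential. Finally, a demanding specification corresponds to a low temperature.

We answer the question for two-phase conduction networks, which arise for example from finite-volume discretizations of Fourier's law with one design variable per face. Worst-case tractability is decided by the contrast $\Gamma$ between the phases. Let $\xi=1.9803583\ldots$ be the positive root of $\xi\tanh(\xi/2)=3/2$, and set

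$$\Gamma_*=\frac{(2\xi-1)(2\xi+3)}{(2\xi-3)(2\xi+1)}=4.32425\ldots\tag{1}$$

The contributions of this paper are the following.

1. For $\Gamma<\Gamma_*$, Glauber dynamics for $\exp(-\beta\kappa)$ has relaxation time at most $23n/(\Gamma_*-\Gamma)$, for every network and every real $\beta$. A sample costs $O(n^2)$ solver calls at fixed contrast and accuracy, with no gradients or surrogate (Theorem 1, Corollary 1).
2. For $\Gamma<\Gamma_*$, we obtain a polynomial-time sampler and approximate counter for the constraint $\kappa\le b$, and for the constraint $\kappa\ge b$. We also sample under a squared or a hinge penalty on $\kappa$ (Theorem 2).
3. For $\Gamma>\Gamma_*$ and for pores, sampling under $\kappa\le b$ or under these penalties is NP-hard. With two conflicting conductance objectives, hardness holds at every rational $\Gamma>1$ (Theorem 3).

## 2 From a Conductivity Constraint to a Gibbs Distribution on Networks

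A *two-phase network* is a finite connected multigraph with two terminals. Each edge $e$ has a base conductance $c_e>0$. There are $n$ *design edges*, and the remaining edges are *fixed*. For a configuration $x\in\{0,1\}^n$, design edge $i$ has conductance $c_i(x)=c_i$ if $x_i=0$, and $c_i(x)=\Gamma c_i$ if $x_i=1$. In the case of *pores*, written $\Gamma=\infty$, the two values are $0$ and $c_i$. The solver returns the effective conductance

$$\kappa(x)=\min_u\sum_{e=\{v,v'\}}c_e(x)\,(u_v-u_{v'})^2,\tag{2}$$

where the field $u$ equals $0$ and $1$ at the terminals. Our targets are the uniform distribution on $\{\kappa\le b\}$, its penalized versions, and the Gibbs distribution

$$\pi_\beta(x)=\exp(-\beta\kappa(x))/Z.\tag{3}$$

The number $\Gamma_*$ comes from the free energy of a single link that carries a drop $g$ of the field.

**Lemma 1** (Critical Contrast)**.** *For $\Gamma>1$, the function $w(g)=-\log\big(\tfrac12e^{-g^2}+\tfrac12e^{-\Gamma g^2}\big)$ is convex if and only if $\Gamma\le\Gamma_*$.*

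When $w$ is not convex, a large bundle of parallel links can be made bistable. The main work is to prove that no network creates an obstruction at a smaller contrast.

**Remark 1** (Scope)**.** *Anonymous (2019) move pores in the plane and solve the Boltzmann transport equation. Our theorems concern the diffusive model (2), and we make no claim about their particular geometry. Our positive results treat one physical property, with each design variable controlling one link.*

## 3 Black-Box Sampling Below the Critical Contrast

**Preliminaries.** We prove the mixing bound for a more general class of variational potentials. Throughout, $D=\Gamma-1>0$.

**Assumption A.** The target is $\pi(x)\propto e^{-H(x)}$ on $\{0,1\}^n$, where

$$H(x)=\min_{u\in\mathbb R^N}E_x(u),\qquad E_x(u)=E_0(u)+\sum_{i=1}^nx_iY_i(u)^2.\tag{4}$$

Here $E_0$ is a strictly convex quadratic polynomial, the $Y_i$ are real affine functions, and $E_0-D^{-1}\sum_iY_i^2$ is convex.

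The last condition says that switching on $x_i$ multiplies one scalar term of the energy by at most $\Gamma$. Besides conduction networks, this covers the energy of a rigid elastic truss under one prescribed displacement, with two possible stiffnesses per bar.

**Glauber Dynamics.** Let $x^i$ denote $x$ with coordinate $i$ flipped. One step picks $i$ uniformly and moves

$$x\to x^i\quad\text{with probability}\quad\big(1+e^{H(x^i)-H(x)}\big)^{-1}\qquad\textbf{(Glauber)}.\tag{5}$$

A step needs one new solver call. We write $\mathrm{Var}_i$ for the variance under $\pi$ conditional on all coordinates except $x_i$.

**Theorem 1** (Dimension-Free Poincaré Inequality)**.** *Under Assumption A with $\Gamma<\Gamma_*$, every $h:\{0,1\}^n\to\mathbb R$ satisfies*

$$\mathrm{Var}_\pi(h)\le C_\Gamma\sum_{i=1}^n\mathbb E_\pi\mathrm{Var}_i(h),\qquad C_\Gamma=\frac{23}{\Gamma_*-\Gamma}.\tag{6}$$

Assumption A is preserved when the energy is multiplied by a positive number, so the temperature does not enter (6). Duality between fields and flows lets us reward conductance as well as penalize it.

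**Corollary 1** (Mixing at Every Temperature)**.** *For every two-phase network with $1<\Gamma<\Gamma_*$ and every $\beta\in\mathbb R$, the distribution $\pi_\beta$ satisfies (6). Start (5) from the all-zero configuration if $\beta\ge0$, and from the all-one configuration otherwise. After $C_\Gamma\,n\,(n+\log(1/\varepsilon))$ or more steps, its law is within $\varepsilon$ of $\pi_\beta$ in total variation (TV).*

We next turn to hard constraints. In complexity statements, $\Gamma$ is fixed. The input consists of the network, with rational conductances, and of rational parameters $b,\beta,\lambda$, all written in binary. An FPRAS is a randomized algorithm that achieves relative error $\varepsilon$ with probability $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Theorem 2** (Sampling and Counting Feasible Designs)**.** *Fix a rational $\Gamma\in(1,\Gamma_*)$. Let $A$ be $\{\kappa\le b\}$ or $\{\kappa\ge b\}$.*

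1. *If $A$ is non-empty, its uniform distribution can be sampled to TV error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*
2. *There is an FPRAS for $|A|$.*
3. *For $\lambda>0$, the distributions proportional to $e^{-\lambda\kappa^2}$ and $e^{-\lambda(\kappa-b)_+}$ can be sampled to TV error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

## 4 Gaussian Lifting of the Solution Field

Theorem 1 rests on two lemmas. The construction in this section is used only in the analysis.

Let $2L_x$ be the Hessian of $E_x$, and let $y_i=\nabla Y_i$. Let $P_x$ be the Gaussian law of $u$ with density proportional to $e^{-E_x(u)}$, and write $\mathbb E_x,\mathrm{Var}_x$ for its mean and variance. It is centered at the solution field. Under $P_x$, the vector $(Y_i)$ has covariance $K/2$, where $K_{ij}=K_{ij}(x)=y_i^\top L_x^{-1}y_j$. Define

$$\chi(y)=1+\nu y^2,\qquad\nu=\frac{2\xi-1}{\xi(5-2\xi)},\qquad
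\varphi_i=\begin{cases}\chi(Y_i)&x_i=1,\\ \sqrt{1+K_{ii}}\;e^{-Y_i^2}\chi(Y_i)&x_i=0.\end{cases}$$

We flip coordinate $i$ at rate $r_i(x)=\mathbb E_x\varphi_i$. The generator is

$$\mathcal Lf=\sum_ir_i\nabla_if,\qquad\nabla_if(x)=f(x^i)-f(x).$$

Finally, let

$$J_i(x)=\omega_i\,\mathbb E_x\varphi_i^2-\frac{d_i}{K_{ii}}\mathrm{Var}_x(\varphi_i),\qquad
(d_i,\omega_i)=\begin{cases}(D/\Gamma,\ 1)&x_i=1,\\ \Big(D,\ \frac{\sqrt{1+2K_{ii}}}{1+K_{ii}}\Big)&x_i=0.\end{cases}\tag{7}$$

If $K_{ii}=0$, then $\varphi_i$ is constant and we omit the variance term.

**Lemma 2** (Reduction to Single Links)**.** *Under Assumption A, $\mathcal L$ is reversible for $\pi$, and every $f$ satisfies*

$$\mathbb E_\pi(\mathcal Lf)^2\ge\sum_i\mathbb E_\pi\big[J_i\,(\nabla_if)^2\big].$$

In $J_i$, the rest of the network enters only through the mean and variance of $Y_i$. What remains is an inequality in two real variables. The value of $\nu$ is the one that makes it hold at the critical contrast.

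**Lemma 3** (Single-Link Inequality)**.** *Let $J_i^*$ be (7) with $d_i$ evaluated at $\Gamma=\Gamma_*$. For all $x$ and $i$,*

$$\pi(x)J_i^*(x)+\pi(x^i)J_i^*(x^i)\ge0.$$

## 5 Hardness Above the Critical Contrast

The next theorem holds even when the algorithm is given the whole network. It therefore also applies to any method that trains a surrogate in polynomial time.

**Theorem 3** (Hardness of Design Sampling)**.** *Assume* NP $\ne$ RP*.*

1. ***Single constraint.*** *Fix a rational $\Gamma>\Gamma_*$, or $\Gamma=\infty$. For each of the following targets, no randomized polynomial-time algorithm achieves TV error $1/2$ on all inputs:*
   - *$\pi_\beta$ with $\beta>0$, which is the hinge penalty with $b=0$;*
   - *the distribution proportional to $e^{-\lambda\kappa^2}$;*
   - *the uniform distribution on a non-empty set $\{\kappa\le b\}$.*

   *There is also no FPRAS for $|\{\kappa\le b\}|$.*

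2. ***Conflicting objectives.*** *Fix any rational $\Gamma>1$. Let $\kappa,\kappa'$ be the conductances of two networks with the same design variables. No such sampler exists for the distributions proportional to $e^{-\beta\kappa+\beta'\kappa'}$, with $\beta,\beta'>0$.*

**Remark 2.** *Since $e^\xi=(2\xi+3)/(2\xi-3)$, Lindemann's theorem shows that $\xi$, and hence $\Gamma_*$, is transcendental. Theorems 2 and 3 thus classify the constraint $\kappa\le b$ at every rational contrast.*

## 6 Related Work

**Design by sampling.** The Gibbs formulation, with squared and hinge penalties, is taken from Anonymous (2019). Chan et al. (2019) study the optimization problem of designing a network with small effective resistance. For pores, deciding whether $\kappa>0$ is a question of connectivity. Feng et al. (2026) give an FPRAS for the probability of this event, and show that its complement is #BIS-hard to approximate. We know of no earlier polynomial mixing bound for (3) that is uniform over networks and temperatures, for any $\Gamma>1$.

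**Computational phase transitions.** Sharp thresholds are known for the hard-core model (Weitz, 2006; Sly, 2010). They are also known for Ising models under a spectral condition (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022; Galanis et al., 2024). These models have pairwise interactions. Our hardness proof follows the pattern in that literature of encoding MAX-CUT with bistable gadgets.

**Gradient fields.** The potential $w$ of Lemma 1 is of the form studied by Biskup & Kotecký (2007). In their model the field is integrated out, and the conductances acquire an extra weight $\det(L_x)^{-1/2}$; see also Buchholz (2021). Convexity of $w$ makes their field log-concave. In (3) the field is minimized out and the determinant is absent, so this argument does not apply.

**Bochner identities.** Bounding $\mathbb E(\mathcal Lf)^2$ from below goes back to Bakry & Émery (1985). The square identity in the proof of Lemma 2 is due to Boudou et al. (2006). Kondratiev et al. (2013) combine it with positive definiteness of an interaction kernel. Recent uses for Glauber dynamics include Göbel et al. (2026), Wang (2026), and Chen & Liu (2026). The Gaussian variance bound in Appendix A is also known; see Guo & Zhang (2022). Our additions are the lifted rates, the treatment of the determinant, and the sharp single-link inequality.

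## 7 Conclusion

For two-phase networks with a uniform prior, we located the exact contrast at which sampling designs of low conductance becomes hard. Below it, a gradient-free local sampler works for all geometries and temperatures. Above it, and in particular for pores, any guarantee must use further structure of the instance. Three questions remain open: the threshold for biased priors, the threshold when one variable controls several links, and the complexity on planar grids.

## A Background on Gaussian Variances and Markov Chains

**Schur products.** The entrywise product $\circ$ of positive semidefinite (PSD) matrices is PSD.

**Gaussian Poincaré inequality.** If $Y\sim\mathcal N(m,s^2)$, then $\mathrm{Var}\,\psi(Y)\le s^2\,\mathbb E\psi'(Y)^2$.

**Sums of functions of single coordinates.** Let $(Y_i)$ be Gaussian with covariance $K/2$, where $K\preceq\mathrm{diag}(d_i)$ and all $K_{ii}>0$. For square-integrable $\psi_i(Y_i)$,

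$$\mathrm{Var}\sum_i\psi_i(Y_i)\le\sum_i\frac{d_i}{K_{ii}}\mathrm{Var}\,\psi_i(Y_i).\tag{8}$$

To see this, note that the correlation matrix $C$ satisfies $C\preceq\Lambda=\mathrm{diag}(d_i/K_{ii})$. Hence $C^{\circ l}\preceq\Lambda\circ C^{\circ(l-1)}=\Lambda$ for every $l\ge1$. Expand each $\psi_i$ in the orthonormal Hermite polynomials of $Y_i$, and let $a_l$ be the vector of coefficients of degree $l$. The left side of (8) is $\sum_{l\ge1}a_l^\top C^{\circ l}a_l$, and the right side is $\sum_{l\ge1}a_l^\top\Lambda a_l$.

**Mixing.** Consider a reversible chain with PSD transition operator and spectral gap $\gamma$, started at $x$. After $t$ steps, its TV error is at most $\tfrac12\pi(x)^{-1/2}e^{-\gamma t}$ (Levin & Peres, 2017, Chapter 12).

**Sampling and counting.** For a self-reducible problem, an FPRAS exists if and only if there is a sampler with TV error $\varepsilon$ from uniform that runs in time polynomial in the input size and $1/\varepsilon$ (Jerrum et al., 1986). Our constraints are self-reducible, because assigning $x_i$ turns a design edge into a fixed edge, or deletes it.

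## B Proofs

*Proof of Lemma 1.* We compute for a general two-point law, which we need again later. Let

$$w(g)=-\log\big((1-p)e^{-a_0g^2}+pe^{-(a_0+D)g^2}\big).$$

Put $v=Dg^2$, and define $q$ by $\frac q{1-q}=\frac p{1-p}e^{-v}$. Then

$$\tfrac12w''(g)=a_0-Dq\,\big(2v(1-q)-1\big).\tag{9}$$

Take $p=1/2$ and $a_0=1$. The derivative of $q(2v(1-q)-1)$ in $v$ is $q(1-q)\big(3-2v\tanh(v/2)\big)$. The maximum over $v\ge0$ is therefore attained at $v=\xi$, where $q=(2\xi-3)/(4\xi)$. Its value is $(2\xi-3)(2\xi+1)/(8\xi)=1/(\Gamma_*-1)$. □

*Proof of Lemma 2.*

**Change of measure.** The measure $\pi(x)P_x(du)$ equals $\sqrt{\det L_x}\,e^{-E_x(u)}du$ times a constant independent of $x$. Suppose $x$ vanishes on a set $S$, and obtain $x'$ by switching on the coordinates in $S$. The matrix determinant lemma gives, for integrable $F$,

$$\pi(x')\,\mathbb E_{x'}F=\pi(x)\sqrt{\det(I+K_{SS}(x))}\;\mathbb E_x\big[e^{-\sum_{i\in S}Y_i^2}F\big].\tag{10}$$

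Taking $S=\{i\}$ and $F=\chi(Y_i)$ gives $\pi(x)r_i(x)=\pi(x^i)r_i(x^i)$. This is reversibility.

**Pairs of links.** Define

$$\rho_{ij}=\frac{(1-x_i)(1-x_j)K_{ij}}{\sqrt{(1+K_{ii})(1+K_{jj})}},\qquad\omega_{ij}=\sqrt{1-\rho_{ij}^2}.$$

The matrix $\rho$ is PSD, its entries lie in $(-1,1)$, and $\omega_{ii}=\omega_i$.

For $i\ne j$, let $x'$ be $x$ with both coordinates $i,j$ set to $1$. Apply (10) with $S=\{l\in\{i,j\}:x_l=0\}$. In each of the four cases,

$$R_{ij}(x):=\pi(x)\,\omega_{ij}\,\mathbb E_x[\varphi_i\varphi_j]=\pi(x')\,\mathbb E_{x'}[\chi(Y_i)\chi(Y_j)].$$

Thus $R_{ij}$ is positive and does not depend on $(x_i,x_j)$. The sum of $\nabla_if\,\nabla_jf$ over the four values of $(x_i,x_j)$ equals $(f_{11}-f_{10}-f_{01}+f_{00})^2$. Consequently,

$$\sum_xR_{ij}(x)\,\nabla_if(x)\,\nabla_jf(x)\ge0\qquad(i\ne j).\tag{11}$$

**A pointwise bound.** Fix $x$, and write $z_i=\nabla_if(x)$ and $G=\sum_iz_i\varphi_i$. Then

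$$(\mathcal Lf(x))^2=(\mathbb E_xG)^2=\mathbb E_xG^2-\mathrm{Var}_x(G).$$

The power series of $1-\sqrt{1-t^2}$ has non-negative coefficients, so $(1-\omega_{ij})_{ij}$ is PSD. Its entrywise product with the Gram matrix $(\mathbb E_x\varphi_i\varphi_j)_{ij}$ is PSD as well. Therefore

$$\mathbb E_xG^2\ge\sum_{i,j}z_iz_j\,\omega_{ij}\,\mathbb E_x[\varphi_i\varphi_j].$$

Assumption A gives $L_x\succeq\sum_i(D^{-1}+x_i)y_iy_i^\top=\sum_id_i^{-1}y_iy_i^\top$. The matrix with columns $d_i^{-1/2}L_x^{-1/2}y_i$ thus has norm at most one, which means $K\preceq\mathrm{diag}(d_i)$. By (8), after discarding constant terms,

$$\mathrm{Var}_x(G)\le\sum_iz_i^2\,\frac{d_i}{K_{ii}}\mathrm{Var}_x(\varphi_i).$$

Combining the two bounds gives

$$\pi(x)(\mathcal Lf(x))^2\ge\sum_{i\ne j}R_{ij}(x)z_iz_j+\pi(x)\sum_iJ_i(x)z_i^2.$$

Sum over $x$ and use (11). □

*Proof of Lemma 3.* In this proof,

$$D=\Gamma_*-1=\frac{8\xi}{(2\xi-3)(2\xi+1)}\approx3.324253,\qquad\alpha=D/\Gamma_*\approx0.768746,\qquad\nu\approx1.438530.$$

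By symmetry we may assume $x_i=0$. Write $K=K_{ii}(x)$, and assume $K>0$, since the case $K=0$ is trivial. Under $P_x$ we have $Y=Y_i\sim\mathcal N(m,K/2)$ for some $m$. Put

$$\tau=\frac K{1+K}\in(0,1),\qquad\omega=\omega_i(x)=\sqrt{1-\tau^2},\qquad v=\frac{m^2}{(1+K)(1+2K)}\ge0.$$

**Step 1: the state $x^i$.** By (10), under $P_{x^i}$ the variable $Y$ has variance $\tau/2$ and mean $m/(1+K)$. Its squared mean is $\bar v=(1+\tau)v$. Hence $K_{ii}(x^i)=\tau$, and $J_i^*(x^i)$ equals

$$T(v,\tau)=1+2\nu\big(\bar v+\tfrac\tau2\big)+\nu^2\big(\bar v^2+3\tau\bar v+\tfrac34\tau^2\big)-\alpha\nu^2\big(2\bar v+\tfrac\tau2\big).$$

**Step 2: the state $x$.** Let $X=\zeta^2/(1+\tau)$, where $\zeta\sim\mathcal N(\sqrt v,\tau/2)$. Eq. (10) gives $\pi(x^i)/\pi(x)=e^{-m^2/(1+K)}$. Completing the square then yields, for polynomials $F$,

$$\pi(x)\,\mathbb E_x\big[(1+K)e^{-2Y^2}F(Y^2)\big]=\pi(x^i)\,\omega^{-1}e^{-v}\,\mathbb EF(X).\tag{12}$$

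View $\varphi=\varphi_i$ as a function of $Y$. Then $\varphi'^2=4(1+K)e^{-2Y^2}Y^2(1-\nu+\nu Y^2)^2$. Average the Poincaré inequality, with weight $\omega$, and the bound $\mathrm{Var}_x\varphi\le\mathbb E_x\varphi^2$, with weight $1-\omega$:

$$\mathrm{Var}_x\varphi\le\tfrac12\omega K\,\mathbb E_x\varphi'^2+(1-\omega)\,\mathbb E_x\varphi^2.$$

We also have

$$\frac{1-\omega}{K\omega}=\frac{\tau}{1+\tau}\cdot\frac{\omega}{1+\omega}\le\frac{\tau}{2(1+\tau)}.$$

Let $P(X)=2DX(1-\nu+\nu X)^2-(1+\nu X)^2$. Using (12), we get

$$\frac{\pi(x)J_i^*(x)}{\pi(x^i)}\ge-\frac{e^{-v}N(v,\tau)}{(1+\tau)^3},\qquad N=(1+\tau)^3\,\mathbb E\Big[P(X)+\frac{D\tau}{2(1+\tau)}(1+\nu X)^2\Big].$$

It remains to prove that

$$e^v(1+\tau)^3\,T(v,\tau)-N(v,\tau)\ge0\qquad\text{for }v\ge0,\ 0\le\tau\le1.\tag{13}$$

**Step 3: expansion in $\tau$.** The moments of $\zeta$ of orders $2,4,6$ are

$$v+\tfrac12\tau,\qquad v^2+3\tau v+\tfrac34\tau^2,\qquad v^3+\tfrac{15}2\tau v^2+\tfrac{45}4\tau^2v+\tfrac{15}8\tau^3.$$

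So $T=\sum_lT_l(v)\tau^l$ and $N=\sum_lN_l(v)\tau^l$ are polynomials, with $T_0=(1+\nu v)^2-2\alpha\nu^2v$ and $N_0=P$. Their coefficients, each with error below $10^{-4}$, are as follows.

| $l$ | $T_l$ | $N_l$ |
|---|---|---|
| 0 | $1-0.3046v+2.0694v^2$ | $-1-1.5985v-10.4576v^2+13.7582v^3$ |
| 1 | $0.6431+5.9035v+4.1387v^2$ | $-2.1371-29.7879v+96.1685v^2$ |
| 2 | $1.5520+6.2081v+2.0694v^2$ | $-6.7265+136.9092v$ |
| 3 | $0$ | $22.7870$ |

Expand the left side of (13) as $\sum_{j=0}^5\tau^j(1-\tau)^{5-j}\big(e^vS_j(v)-M_j(v)\big)$. The polynomials $S_j$ and $M_j$ are given by

$$\sum_jS_jz^j=(1+2z)^3\sum_{l=0}^2T_l\,z^l(1+z)^{2-l},\qquad\sum_jM_jz^j=\sum_{l=0}^3N_l\,z^l(1+z)^{5-l}.$$

Since $T_0,T_1,T_2$ are positive for $v\ge0$, so is each $S_j$. We show that $e^vS_j\ge M_j$ for every $j$.

For $r>0$, let $q_r$ be the quadratic that matches the value of $e^v$ at $0$, and its value and derivative at $r$. The interpolation error is a positive multiple of $v(v-r)^2$, so $e^v\ge q_r(v)$ for $v\ge0$. We use

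$$q_\xi(v)\approx1-0.938v+2.066v^2,\qquad q_{3/2}(v)\ge q(v):=1+0.16v+1.44v^2.$$

**Step 4: the tight coefficient $j=0$.** With $\eta=\nu/(1+\nu v)$, we have $e^vT_0-P=(1+\nu v)^2\,\Theta(v,\eta)$, where

$$\Theta(v,\eta)=e^v(1-2\alpha v\eta^2)+1-2Dv(1-\eta)^2.$$

At $v=\xi$, the definition of $\nu$ gives $\eta=(2\xi-1)/(4\xi)$. It follows that $e^\xi\alpha\eta=D(1-\eta)=\gamma$, where $\gamma=2/(2\xi-3)$. At this point we have, exactly,

$$\Theta=e^\xi+1-2\xi\gamma=0,\qquad\partial_\eta\Theta=4\xi(\gamma-\gamma)=0,\qquad\partial_v\Theta=e^\xi-2\xi\gamma\eta-2\gamma=0.$$

Thus $e^vT_0-P$ vanishes to second order at $\xi$, and so does the quartic $q_\xi T_0-P$. Write this quartic as $(v-\xi)^2(a_2v^2+a_1v+a_0)$. Its leading coefficient is positive and its constant term is $2$, so $a_2,a_0>0$. Its linear coefficient is

$$a_1\xi^2-2a_0\xi\approx-0.938-0.305+1.598>0,$$

so $a_1>0$. Hence $e^vT_0-P\ge q_\xi T_0-P\ge0$ for $v\ge0$.

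**Step 5: the coefficients $j=1,\dots,5$.** The middle column below lists the coefficients of $1,v,\dots,v^4$ in $qS_j-M_j$, rounded down. The last column is an exact rewriting of the rounded polynomial.

| $j$ | Coefficients | Decomposition |
|---|---|---|
| 1 | $15.7,\ 42.6,\ -10.2,\ -60.5,\ 29.7$ | $v(v-1.5)^2(29.7v+28.6)+[8.775v^2-21.75v+15.7]$ |
| 2 | $56,\ 43,\ -147,\ -67,\ 119$ | $v(v-1)^2(119v+171)+[76v^2-128v+56]$ |
| 3 | $79,\ -75,\ -201,\ 78,\ 238$ | $v(v-0.6)^2(238v+363.6)+[149.64v^2-205.896v+79]$ |
| 4 | $47,\ -91,\ -52,\ 222,\ 238$ | $v(v-0.5)^2(238v+460)+[348.5v^2-206v+47]$ |
| 5 | $12,\ -7,\ 32,\ 132,\ 95$ | $v^3(95v+132)+[32v^2-7v+12]$ |

Every bracketed quadratic has negative discriminant, so every row is positive for $v\ge0$. This proves (13). □

*Proof of Theorem 1.* Let $D_*=\Gamma_*-1$ and

$$\delta=1-\frac{D/\Gamma}{D_*/\Gamma_*}=\frac{\Gamma_*-\Gamma}{\Gamma D_*}\ge\frac{\Gamma_*-\Gamma}{14.4}.$$

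Both values of $d_i$ are at most $1-\delta$ times their values at $\Gamma_*$. Since $K_{ii}\le D_*$, we also have $\omega_i\ge0.63$. Hence

$$J_i\ge(1-\delta)J_i^*+\delta\,\omega_i\,\mathbb E_x\varphi_i^2\ge(1-\delta)J_i^*+r_i^2/C_\Gamma.$$

The function $(\nabla_if)^2$ takes the same value at $x$ and $x^i$. Lemmas 2 and 3 therefore give

$$\sum_i\mathbb E_\pi(r_i\nabla_if)^2\le C_\Gamma\,\mathbb E_\pi(\mathcal Lf)^2.\tag{14}$$

Let $h$ have mean zero. Since $\mathcal L$ is irreducible and reversible, $h=\mathcal Lf$ for some $f$. By reversibility, $r_i\nabla_if$ has conditional mean zero given the coordinates other than $x_i$. Cauchy–Schwarz gives

$$\mathbb E_\pi h^2=\sum_i\mathbb E_\pi[h\,r_i\nabla_if]\le\Big(\sum_i\mathbb E_\pi\mathrm{Var}_i(h)\Big)^{1/2}\Big(\sum_i\mathbb E_\pi(r_i\nabla_if)^2\Big)^{1/2}.$$

Inserting (14) yields (6). □

*Proof of Corollary 1.* For $\beta>0$, let $E_x$ be $\beta$ times the energy in (2), and let $Y_i$ be $\sqrt{\beta Dc_i}$ times the drop across design edge $i$. Assumption A holds, with strict convexity following from connectedness. The case $\beta=0$ follows by continuity.

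For $\beta<0$, Thomson's principle gives

$$\beta\kappa(x)=|\beta|\min_j\Big(\sum_e\frac{j_e^2}{c_e(x)}-2I(j)\Big).$$

Here $j$ ranges over the vector space of flows between the terminals, and $I(j)$ is the signed strength of the flow. Switching $x_i$ from $1$ to $0$ multiplies one term by $\Gamma$. So Assumption A holds in the variables $1-x_i$.

The transition operator of (5) is an average of orthogonal projections, and (6) bounds its gap below by $1/(C_\Gamma n)$. Since $\kappa$ is non-decreasing in $x$, the starting configuration is a mode and has mass at least $2^{-n}$. The mixing bound of Appendix A finishes the proof. □

*Proof of Theorem 2.* We treat $A=\{\kappa\le b\}$. The other case is identical with $\beta\le0$. The set $A$ is non-empty exactly when it contains the all-zero configuration.

**1) Sampling.** The values of $\kappa$ are rationals of polynomial bit length. Distinct values therefore differ by at least a known $\Delta=2^{-\mathrm{poly}}$. Let $\theta(\beta)=\pi_\beta(A)$. Then $\theta((n+3)/\Delta)\ge0.9$, and $\theta$ is Lipschitz with constant $\max\kappa\le2^{\mathrm{poly}}$. By Corollary 1, we can estimate $\theta(\beta)$ to within $1/16$ at any $\beta$, at a cost polylogarithmic in the inverse failure probability.

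If the estimate at $\beta=0$ is at least $3/8$, use rejection from the uniform distribution. Otherwise, bisect on $[0,(n+3)/\Delta]$ until an estimate lies in $[3/8,5/8]$. Until then, the values of $\theta$ at the two endpoints differ by at least $1/8$. So the search stops after polynomially many steps, at some $\beta$ with $\theta(\beta)\in[1/4,3/4]$.

Draw $x\sim\pi_\beta$, and accept it with probability $\mathbb 1_A(x)\,e^{-\beta(b-\kappa(x))}$. An accepted point is uniform on $A$, and the acceptance probability is $a=|A|e^{-\beta b}/Z$.

To bound $a$, apply (6) to $\mathbb 1_A$. At most $n|A|$ edges of the cube leave $A$. Each contributes to $\sum_i\mathbb E\,\mathrm{Var}_i(\mathbb 1_A)$ at most the mass of its outer endpoint, which is at most $e^{-\beta b}/Z$. Hence

$$\tfrac3{16}\le\mathrm{Var}_{\pi_\beta}(\mathbb 1_A)\le C_\Gamma\,n\,a.$$

So $O(n\log(1/\varepsilon))$ trials suffice. Run each with TV error $\varepsilon$ divided by a sufficiently large multiple of the number of trials.

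**2) Counting.** This follows from part 1 and self-reducibility.

**3) Penalties.** Let $U(x)\ge0$ be the penalty minus its value at the all-zero configuration. Put $m=\lceil(n+\log(1/\varepsilon))/\varepsilon\rceil$, and let $A_l=\{U\le l\varepsilon\}$ for $0\le l\le m$. Each $A_l$ has the form $\{\kappa\le b_l\}$, with a rational $b_l$ computable in polynomial time. For the squared penalty, $b_l$ is a square root rounded up to polynomially many bits.

The function $g=(1-e^{-\varepsilon})\sum_le^{-l\varepsilon}\mathbb 1_{A_l}$ satisfies

$$e^{-\varepsilon}e^{-U}-\varepsilon e^{-n}\le g\le e^{-U}.$$

Since $\sum_xe^{-U(x)}\ge1$, the distribution proportional to $g$ is within $O(\varepsilon)$ of the target. It is a mixture of the uniform distributions on the $A_l$, with weights proportional to $e^{-l\varepsilon}|A_l|$. Estimate the weights by part 2, and sample a component by part 1. □

*Proof of Theorem 3.* We first treat the Gibbs distributions in both parts. Each has the form $e^{-\beta\kappa}$ times a product Bernoulli$(p)$ prior.

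In part 1, $p=1/2$. The function $w$ in (9) is non-convex by Lemma 1. For pores, take $a_0=0$, $D=1$ and $v$ large in (9).

In part 2, let the second network consist of $n$ parallel design edges with unit base conductance. Its effect is to set $p/(1-p)=e^{\beta'D}$. At $v=\beta'D$ we have $q=1/2$, so (9) is negative for a large enough constant $\beta'$.

In all cases, $w$ is even, analytic, non-negative and non-convex. It satisfies $|w'(g)|=O(|g|)$ and $w''(0)>0$, and $w''$ has a non-negative limit at infinity. Constants below depend only on $w$.

**Step 1: a double well.** Let $g_0>0$ minimize $w''$, and write $w''(g_0)=-\mu<0$. Define the even functions

$$f(t)=w(g_0+t)+w(g_0-t)-2w(g_0),\qquad W(t)=f(t)+ct^2.$$

Write $f(t)+\mu t^2=h(t^2)$. The function $h$ is analytic near $0$, has $h(0)=h'(0)=0$, and is positive on $(0,\infty)$. Choose $r_1>0$ so small that $h''(r)>0$ and $f(2\sqrt r)<0$ for $r\in(0,r_1]$. Since $f$ is bounded below, $\inf_{r\ge r_1}h(r)/r>0$.

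Choose $c\in(0,\mu)$ with $\mu-c$ below this infimum. Then $h(r)-(\mu-c)r$ has a unique minimizer on $[0,\infty)$, and it lies in $(0,r_1)$. So $W$ has exactly two global minimizers $\pm t_0$, both non-degenerate, and $f(2t_0)<0$. These properties survive small changes in $g_0$ and $c$, so we take both rational. As $W$ grows quadratically,

$$W(t)-W(t_0)\ge\gamma\,(|t|-t_0)^2\quad\text{for some }\gamma>0.$$

Set $\epsilon=|f(2t_0)|/5$.

**Step 2: encoding MAX-CUT.** Given a graph with vertices $1,\dots,k$ and edge set $\mathcal E$, let

$$\Phi(z)=M\sum_vW(z_v)+\sum_{\{v,v'\}\in\mathcal E}f(z_v-z_{v'}),\qquad z\in\mathbb R^k,$$

where the integer $M$ is a large constant times $k^6$. Evaluating on $\{\pm t_0\}^k$ gives

$$\min\Phi\le MkW(t_0)+f(2t_0)\,\mathrm{maxcut}.$$

Suppose $\Phi(z)\le\min\Phi+3\epsilon$. Since $f$ is bounded below, each $|z_v|$ is within $O(k/\sqrt M)$ of $t_0$. The second sum in $\Phi$ is then within $O(k^3/\sqrt M)\le\epsilon$ of $f(2t_0)\,\mathrm{cut}(\mathrm{sign}\,z)$. It follows that $\mathrm{maxcut}-\mathrm{cut}(\mathrm{sign}\,z)\le4/5$. So $\mathrm{sign}\,z$ is a maximum cut.

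**Step 3: realizing $\Phi$ by a network.** Take nodes $v^+,v^-$ for $v=0,\dots,k$, and hold the terminals at $+V$ and $-V$. All design edges have base conductance $1$. The edges are:

- design edges $v^+v'^-$ and $v'^+v^-$, for each $\{v,v'\}\in\mathcal E$;
- $M$ copies of each of the design edges $v^+0^-$ and $0^+v^-$, for each $v\ge1$;
- a fixed edge $v^-0^-$ of conductance $Mc$, for each $v\ge1$;
- a fixed edge $v^+v^-$ of conductance $B$, for each $v\ge0$;
- a fixed edge of conductance $Bg_0/V$ from each $v^\pm$ to the terminal at $\pm V$.

Let $m$ be the number of design edges. Let $\Psi(u)$ be the energy of the fixed edges plus the sum of $w(\text{drop})$ over the design edges. Put $z_v=u_{v^-}-u_{0^-}$ and $e_v=u_{v^+}-u_{v^-}-g_0$. Up to an additive constant, which we discard,

$$\Psi(u)=B\sum_ve_v^2+\frac{Bg_0}V\|u\|^2+Mc\sum_vz_v^2+\sum_{\text{design }v^+v'^-}w(g_0+e_v+z_v-z_{v'}),$$

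where the norm is over non-terminal nodes. All four terms are non-negative. When $e=0$, the last two add up to $\Phi(z)+m\,w(g_0)$.

Let $V$ be a large constant times $kB$. Taking $e=0$, $u_{0^-}=0$, and $z$ a minimizer of $\Phi$ gives

$$\min\Psi\le\min\Phi+m\,w(g_0)+\epsilon.$$

Now suppose $\Psi(u)\le\min\Psi+\epsilon$. Then $|z_v|\le\mathrm{poly}(k)$ and $|e_v|\le\mathrm{poly}(k)/\sqrt B$, with polynomials independent of $B$. For a large enough $B=\mathrm{poly}(k)$, replacing $e$ by $0$ changes the last sum by at most $\epsilon$. Hence $\Phi(z)\le\min\Phi+3\epsilon$, and $u$ reveals a maximum cut.

**Step 4: amplification.** Multiply each fixed conductance by an integer $R$, and replace each design edge by a bundle of $R$ parallel design edges. Let $E_x(u)$ be the resulting energy. Its minimizer $u_x$ is unique, since the fixed edges connect the network, and it is computable in polynomial time. With $\beta=4V^2$, we have $H(x):=E_x(u_x)=\beta\kappa(x)$.

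Averaging over the prior gives $\mathbb E\,e^{-E_x(u)}=c'e^{-R\Psi(u)}$, with $c'$ independent of $u$. In particular,

$$\mathbb E\,e^{-H}\ge c'e^{-R\min\Psi}.$$

The function $E_x$ depends on $x$ only through its *type*, the number of ones in each bundle. There are $(R+1)^m$ types. The type of $x$ contributes at most $c'e^{-R\Psi(u_x)}$ to $\mathbb E\,e^{-H}$, because its contribution is one part of the prior average at $u=u_x$. Under the Gibbs distribution, therefore,

$$\Pr\big[\Psi(u_x)>\min\Psi+\epsilon\big]\le(R+1)^me^{-R\epsilon}\le0.01$$

for a suitable $R=\mathrm{poly}(k)$. A sampler with TV error $1/2$ finds a maximum cut with probability at least $0.49$, which implies NP = RP. This proves part 2, and part 1 for $\pi_\beta$.

**Step 5: the remaining targets.** For the squared penalty, join the terminals by an extra fixed edge of conductance $K=\beta\max\kappa^2$, and take $\lambda=\beta/(2K)$. Then

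$$\lambda(\kappa+K)^2=\text{const}+\beta\kappa+\lambda\kappa^2,\qquad0\le\lambda\kappa^2\le\tfrac12.$$

The target has density at most $e$ with respect to $\pi_\beta$. A sample from it fails to reveal a maximum cut with probability at most $0.03$.

For the hard constraint, consider the distribution proportional to $e^{-\lceil H\rceil}$. It also has density at most $e$ with respect to $\pi_\beta$. It is a mixture of the uniform distributions on the sets $\{\kappa\le l/\beta\}$, for integers $0\le l\le\lceil\max H\rceil=\mathrm{poly}(k)$. At least one of these has failure probability at most $0.03$. Run the sampler for every $l$ with a non-empty set, and keep the best cut.

In both cases a sampler with TV error $1/2$ solves MAX-CUT with probability at least $0.47$. Finally, an FPRAS for $|\{\kappa\le b\}|$ would give such a sampler on these networks, by self-reducibility. □
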